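# When Does AI Stop Trading? The Horizon Spectrum of Unfolding Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Deng showed that two agents who play periodic action sequences, with almost identical but different periods, reach an asymptotic Nash equilibrium (a "no-trade" outcome) in every finite game. Their agents interact forever. We ask what happens when the market closes after $K$ periods. Such agents still reach an equilibrium if $K$ tends to infinity along with the periods, however slowly. For fixed $K$, the answer depends only on $K$ and the game, and we determine which sets of no-trade horizons occur. For two-player games with real algebraic payoffs and no pure equilibrium, they are exactly the subsets of $\{2,3,\dots\}$ that are context-sensitive in unary. In one bimatrix game, for example, trade stops precisely when $K$ is prime. For three or more almost identical agents whose periods eventually avoid each fixed integer relation, the same characterization holds with "co-recursively enumerable" in place of "context-sensitive." Whether three such agents stop trading is undecidable already for $K=2$.

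## 1 Introduction

Can computational limits alone make agents trade? Li and Deng [15] study this question in *unfolding games*. Each agent commits to a periodic sequence of actions, the period measures her computational power, and failure to reach a Nash equilibrium is read as trade. Two agents with identical periods may trade forever. If their periods are almost identical but different, they approach an equilibrium in every game.

This conclusion uses an infinite interaction. Agents with periods $n$ and $n+1$ need $n(n+1)$ rounds before every position of one sequence has met every position of the other. During the first $n$ rounds, they are indistinguishable from identical agents. Somewhere in between, their slight difference must begin to matter. **How long must the market stay open for trade to stop?**

One might expect each game to have a threshold, perhaps with a divisibility condition coming from its mixed equilibria. We show that the answer is much richer. Call the set of $K$ for which the agents reach an equilibrium in a market lasting $K$ periods the *horizon spectrum* of the game. As in [15], equilibrium means that the gain from deviating vanishes as the periods grow. We assume that the periods are almost identical and *non-resonant*, which for two agents just means eventually different. Our findings are as follows.

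1. **The spectrum depends only on the game, and it settles every horizon of at least one period.** In particular, trade stops whenever the number of periods tends to infinity.
2. **With two agents, the spectra are the context-sensitive sets.** Precisely, the spectra of games with algebraic payoffs and no pure equilibrium are the context-sensitive subsets of $\{2,3,\dots\}$. Rational payoffs give those that contain all multiples of some integer.
3. **With three or more agents, the spectra are the co-recursively enumerable sets**, again for algebraic payoffs and no pure equilibrium, and again within $\{2,3,\dots\}$.

The closest earlier results concern tilings. Daskalakis and Papadimitriou [6] showed that existence of a pure equilibrium for identical players on a torus is NL-complete in dimension one and NEXP-complete in higher dimensions. Jeandel and Vanier [12] showed that the sets of horizontal periods of two-dimensional subshifts of finite type are exactly the sets recognized in unary in nondeterministic linear space. We use their style of encoding a machine in a strip.

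In both works, a local rule can inspect particular neighbors. An unfolding game has no such rules. An action is evaluated against the unordered sum of $K$ opposing actions, as in local interaction games [8, 9], and one payoff table must serve every $K$. Our main construction recovers an ordered tape of length $K$ from these sums. It also eliminates all unintended equilibria.

## 2 Finite-Horizon Unfolding Games: A Model for Markets That Close

### 2.1 From Infinite Play to a Closing Time

Let $\mathbb N=\{1,2,\dots\}$. Let $\mathcal G$ be a finite game with $k\ge2$ players, action sets $S_i$ and payoffs $u_i$.

**Definition 2.1 (Finite-horizon unfolding).** Fix *rationality levels* $\tau_1,\dots,\tau_k\in\mathbb N$ and a *horizon* $T\in\mathbb N$. Agent $i$ chooses a *melody*, that is, a map $s_i:\mathbb Z\to S_i$ with $s_i(t+\tau_i)=s_i(t)$. She receives
$$\frac1T\sum_{t=0}^{T-1}u_i(s(t)).$$
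We write $f(s)$ for the largest gain that any agent can obtain by changing her melody.

For $T=\operatorname{lcm}(\tau_1,\dots,\tau_k)$, these are the long-run payoffs of [15]. That paper also permits an arbitrary finite prefix, which has no effect on long-run payoffs. At a finite horizon, an unrestricted prefix would remove the computational constraint, so we omit it. Prefixes of length $o(T)$ would change payoffs by $o(1)$ and leave our results intact.

A *note* of agent $i$ is a residue class modulo $\tau_i$, and its *rounds* are its members in $[0,T)$. The *regret* of a note is the largest increase in the total payoff over its rounds that can be obtained by changing its action. Notes can be changed independently. Hence an agent's largest gain is the sum of the regrets of her notes, divided by $T$.

### 2.2 Almost Identical Agents

Now let the levels depend on a stage $n$. Put
$$\tau(n)=\min_i\tau_i(n),\qquad \delta(n)=\max_i\tau_i(n)-\tau(n).$$

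**Definition 2.2 (Almost identical and non-resonant levels).** The levels are *almost identical* if $\tau(n)\to\infty$ and $\delta(n)/\tau(n)\to0$. They are *non-resonant* if, for each nonzero $m\in\mathbb Z^k$, we have $\sum_i m_i\tau_i(n)\ne0$ for all large $n$.

For two almost identical agents, non-resonance says exactly that $\tau_1(n)\neq\tau_2(n)$ for large $n$. This is the "always slightly different" condition of [15]. For $k$ agents, an example is $\tau_i(n)=n^k+n^{i-1}$.

**Definition 2.3 (Reaching a Nash equilibrium).** Given horizons $T(n)$, the agents *reach a Nash equilibrium* if there are melody profiles $s^{(n)}$, one for each stage, with $f(s^{(n)})\to0$.

Following [15], we say that trade stops when an equilibrium is reached.

## 3 The Horizon and the Conditions for Trade

### 3.1 The Horizon Spectrum

For $m\in\mathbb Z^k$, put $\sigma(m)=m_1+\dots+m_k$. When the levels are almost identical, round $t+\sum_i m_i\tau_i$ comes about $\sigma(m)$ periods after round $t$. A market lasting $K$ periods therefore looks locally like the slab
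$$\Lambda_K=\{m\in\mathbb Z^k:0\le\sigma(m)<K\}.$$
An *$i$-line* is a set $(m+\mathbb Ze_i)\cap\Lambda_K$, regarded as belonging to agent $i$. It has $K$ points, which stand for the rounds of one note.

**Definition 3.1 (Scores and spectrum).** A *$K$-score* assigns an action in $S_i$ to every $i$-line, for every $i$. Write $x_i(m)$ for the action of the $i$-line through $m$. The score is *stable* if the action of every $i$-line $\ell$ maximizes
$$a\longmapsto\sum_{m\in\ell}u_i(a,x_{-i}(m)).$$
The *horizon spectrum* $\operatorname{Spec}(\mathcal G)$ is the set of $K\in\mathbb N$ for which a stable $K$-score exists.

A stable $1$-score plays a pure equilibrium at each point, and a pure equilibrium gives a constant stable score for every $K$. Thus $\operatorname{Spec}(\mathcal G)=\mathbb N$ if $\mathcal G$ has a pure equilibrium, and $1\notin\operatorname{Spec}(\mathcal G)$ otherwise.

For two agents, let $a_j$ be agent 1's action on the line $m_2=-j$, and let $b_l$ be agent 2's action on the line $m_1=l$. A score is then a pair of bi-infinite sequences in which
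$$a_j\text{ meets }b_l\quad\Longleftrightarrow\quad 0\le l-j<K.\tag{3.1}$$
We call the entries of these sequences notes as well. The $K$ notes met by a given note form its *window*.

**Theorem 3.2 (Horizon criterion).** *Let $\mathcal G$ be a finite game. Suppose the levels are almost identical and non-resonant, and $T(n)\ge\tau(n)$. The following are equivalent:*

1. *The agents reach a Nash equilibrium.*
2. *For every finite limit point $\kappa$ of $T(n)/\tau(n)$, both $\lfloor\kappa\rfloor$ and $\lceil\kappa\rceil$ belong to $\operatorname{Spec}(\mathcal G)$.*

Two cases deserve attention.

- **Long markets.** If $T/\tau\to\infty$, trade stops in every game. For two agents and $T=\operatorname{lcm}(\tau_1,\tau_2)$, this is the no-trade direction of [15, Theorem 3.5]. For levels $n$ and $n+1$, any superlinear horizon is enough.
- **Markets of $K$ periods.** If $T=K\tau$, trade stops if and only if $K\in\operatorname{Spec}(\mathcal G)$.

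### 3.2 Main Result: The Spectra of Two-Player Games

Call $E\subseteq\mathbb N$ *context-sensitive* if $\{1^K:K\in E\}$ is a context-sensitive language. Equivalently [13], some nondeterministic Turing machine accepts exactly the numbers $K\in E$, using space $O(K)$. Examples include the primes, the squares and the Fibonacci numbers.

**Theorem 3.3.** *For $E\subseteq\mathbb N$, the following are equivalent:*

1. *$E$ is the spectrum of a two-player finite game with real algebraic payoffs.*
2. *$E=\mathbb N$, or $E$ is a context-sensitive subset of $\{2,3,\dots\}$.*

*The payoffs can then be chosen in $\mathbb Z[\sqrt2]$. They can be chosen rational if and only if $E$ also contains $d\mathbb N$ for some $d\in\mathbb N$.*

**Corollary 3.4.**

1. *There is a bimatrix game whose spectrum is the set of primes.*
2. *For every bimatrix game $\mathcal G$ with algebraic payoffs, there is another whose spectrum is $\{2,3,\dots\}\setminus\operatorname{Spec}(\mathcal G)$.*
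3. *It is undecidable whether the spectrum of a given rational bimatrix game contains all sufficiently large integers.*
4. *For one fixed rational bimatrix game, deciding whether $K$ lies in the spectrum is EXPSPACE-complete when $K$ is written in binary.*

### 3.3 Robustness to the Payoffs

The games in our construction have many payoff ties. These are not needed to prescribe a finite part of the spectrum.

**Proposition 3.5.** *For every $N\ge 2$ and $E\subseteq\{2,\dots,N\}$, there is a nonempty open set of bimatrix games, all of one size, that satisfy $\operatorname{Spec}(\mathcal G)\cap[1,N]=E$.*

### 3.4 Proof Idea and Example

Theorem 3.2 is proved in Appendix A, and the other results in Appendix B. Two small games show the effects that the main construction combines.

**Case 1: A longer market can restart trade.** Consider Matching Pennies. If $K$ is even, let both sequences in (3.1) alternate between heads and tails. Every window is balanced, so the score is stable. If $K$ is odd, a best response wins at least $(K+1)/2$ of its meetings. Each meeting has only one winner, so this cannot hold for all notes in a long interval. The spectrum is therefore $2\mathbb N$.

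**Case 2: A short market can create a new equilibrium.** Consider Chicken. Two agents who yield get $6$ each, and two who dare get $0$ each. An agent who dares alone gets $7$, and her opponent gets $2$.

Take levels $n,n+1$ and horizon $2n$. Apart from boundary notes, note $r$ of agent 1 meets notes $r$ and $r-1$ of agent 2. Let agent 1 dare on notes congruent to $2$ modulo $3$, and agent 2 on notes congruent to $0$. A daring note meets two yielding notes, while a yielding note meets one of each kind. Both are strict best responses.

Each payoff tends to $5$, although no Nash equilibrium of Chicken has total payoff above $28/3$. The two periods have implemented Aumann's correlated equilibrium [2]. So stable scores can have structure that no mixed equilibrium explains.

**From sums to computations.** We make this structure carry a computation in three steps.

1. Best responses report the *signs* of window sums. A false report starts an alarm that spreads to all notes. The agents then play a biased Matching Pennies game, which has no stable score if the bias is irrational.
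2. Agent 2 writes the edges of walks of length $K$ in a fixed graph. Sums along a walk telescope. A window that overlaps two consecutive walks therefore reveals the $i$-th vertex of each, and agent 1 compares the two.
3. Consecutive walks encode consecutive configurations of a machine with $K-1$ tape cells.

The central point is that the signs alone force agent 2 to write walks of length exactly $K$, although the game does not depend on $K$.

## 4 A Third Agent Leading to Undecidability

For two agents, the slab $\Lambda_K$ is infinite in one direction. For three agents it is infinite in two, and the space bound on the computation disappears. A set is *co-recursively enumerable* if some algorithm lists its complement.

**Theorem 4.1.** *Fix $k\ge3$. For $E\subseteq\mathbb N$, the following are equivalent:*

1. *$E$ is the spectrum of a $k$-player finite game with real algebraic payoffs.*
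2. *$E=\mathbb N$, or $E$ is a co-recursively enumerable subset of $\{2,3,\dots\}$.*

*The payoffs can then be chosen in $\mathbb Z[\sqrt2]$.*

**Theorem 4.2.** *For each fixed $K\ge2$, it is undecidable whether $K$ belongs to the spectrum of a given three-player game with rational payoffs.*

For instance, take levels $n^2$, $n^2+1$ and $n^2+n$. If the horizon is any unboundedly growing multiple of $n^2$, these agents stop trading in every game. If the horizon is $2n^2$, no algorithm can tell from a rational payoff table whether they do. Both theorems are proved in Appendix B.4.

## 5 Discussion

The results have three consequences for the interpretation of unfolding games.

1. **Slight heterogeneity acts early.** The no-trade conclusion requires many periods, but it does not require a common period.
2. **A fixed number of periods behaves irregularly.** Extending the market by one period can stop trade or restart it, according to an arbitrary context-sensitive rule.
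3. **The step from two agents to three is decisive.** For algebraic payoffs, it separates decidable spectra from undecidable ones. Further agents add no new spectra.

We leave three questions open.

1. **Generic games.** Proposition 3.5 controls finitely many horizons. What is the whole spectrum of almost every game?
2. **Rational three-player games.** Lemma B.7 and the proof of Theorem 4.1, with $\alpha=1/d$, realize every co-recursively enumerable subset of $\{2,3,\dots\}$ that contains $d\mathbb N$. Which other sets occur?
3. **Unequal agents.** What replaces the spectrum when $\tau_1/\tau_2$ tends to an irrational number?

## A From Rounds to Scores

This appendix proves Theorem 3.2, and its hypotheses are in force throughout. Let $\epsilon_n$ be the minimum of $f$ at stage $n$. The agents reach an equilibrium exactly when $\epsilon_n\to0$. In the three lemmas below, we work along a subsequence on which $T/\tau\to\kappa\in[1,\infty]$. Let $M$ bound the difference between any two payoffs of an agent.

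### A.1 Long Horizons

Here we sample from a mixed equilibrium, in the spirit of [16].

**Lemma A.1.** *If $\kappa=\infty$, then $\epsilon_n\to0$.*

*Proof.* Let $\mu$ be a mixed equilibrium of $\mathcal G$. Choose the actions of all notes independently, using $\mu_i$ for agent $i$. Fix a note of agent $i$. It has $h\ge\lfloor T/\tau_i\rfloor$ rounds, and in each of them the opponents' profile has law $\mu_{-i}$.

The profiles at rounds $t+a\tau_i$ and $t+a'\tau_i$ are independent unless, for some $j\ne i$, the number $a-a'$ is a multiple of $\tau_j/\gcd(\tau_i,\tau_j)$. For large $n$ we have $0<|\tau_i-\tau_j|\le\delta$, so this modulus is at least $\tau/\delta$. Each round is therefore independent of all but at most $1+(k-1)h\delta/\tau$ rounds of the note.

Let $\hat\mu$ be the empirical distribution of the opponents' profiles over the note. Each coordinate of $\hat\mu$ has variance at most $1/h+(k-1)\delta/\tau$, which tends to zero. The note's action is a best response to $\mu_{-i}$, so its regret is at most $hM\|\hat\mu-\mu_{-i}\|_1$. Summing over notes and agents gives $\mathbb E f\to0$. ∎

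### A.2 Coordinates for Bounded Horizons

From now on let $\kappa<\infty$. Write $T=Q\tau+R$ with $0\le R<\tau$. Write each integer as $t=q(t)\tau+r(t)$ with $0\le r(t)<\tau$. Put $K(t)=Q+1$ if $r(t)<R$, and $K(t)=Q$ otherwise. Then
$$t\in[0,T)\iff 0\le q(t)<K(t).\tag{A.1}$$
The proportion of $r\in[0,\tau)$ with $K(r)=K$ is
$$\max\{0,\,1-|T/\tau-K|\}.\tag{A.2}$$

Let $B_J=\{-J,\dots,J\}^k$ and $\langle m\rangle=\sum_i m_i\tau_i$. Call $t$ *$J$-regular* if $r(t)$ is at distance more than $kJ\delta$ from each of $0$, $R$ and $\tau$. For fixed $J$, all but $o(\tau)$ residues are $J$-regular. For $m\in B_J$ we have $|\langle m\rangle-\sigma(m)\tau|\le kJ\delta$. Hence every $J$-regular $t$ satisfies
$$q(t+\langle m\rangle)=q(t)+\sigma(m),\qquad K(t+\langle m\rangle)=K(t)\qquad(m\in B_J).\tag{A.3}$$

**Lemma A.2.** *If some $K\in\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$ is not in $\operatorname{Spec}(\mathcal G)$, then $\liminf\epsilon_n>0$.*

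*Proof.* The space of $K$-scores is compact, and stability at one line depends on finitely many actions. So there is a finite set $F$ of lines such that every $K$-score is unstable at some line of $F$. There are finitely many possible situations on a line, so the gain at an unstable line is at least some constant $\gamma>0$. Choose $J$ so that all lines of $F$ lie in $B_{J-1}$.

Let $s$ be any melody profile, and let $r\in[0,\tau)$ be $J$-regular with $K(r)=K$. The map $m\mapsto s(r+\langle m\rangle)$ is a $K$-score. By (A.1) and (A.3), for $m\in B_J$ we have $r+\langle m\rangle\in[0,T)$ exactly when $m\in\Lambda_K$. Each $i$-line of $F$ is therefore mapped bijectively onto the rounds of a note of agent $i$. One of these notes has regret at least $\gamma$.

For a fixed line, different $r$ give different notes, because $\tau\le\tau_i$. So each note is counted at most $|F|$ times. By (A.2),
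$$f(s)\ge\frac{\gamma\,(1-|\kappa-K|-o(1))\,\tau}{k\,|F|\,T}.$$
This bound is independent of $s$, and it has a positive limit since $|\kappa-K|<1$. ∎

### A.3 Copying a Stable Score

For the converse, we cut the rounds into large patches and copy a stable score onto each. The cutting uses the random-order method of [4].

**Lemma A.3.** *If $\lfloor\kappa\rfloor,\lceil\kappa\rceil\in\operatorname{Spec}(\mathcal G)$, then $\epsilon_n\to0$.*

*Proof.* Fix a stable score $x^K$ for each $K\in\mathcal K=\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$. Let $J=\lceil\kappa\rceil$ and $L>J$. By non-resonance, $m\mapsto\langle m\rangle$ is injective on $B_{L+J}$ for large $n$.

Order the finite set $\{0,\dots,T-1\}+\langle B_{L+J}\rangle$ uniformly at random. For a round $t$, let $c(t)$ be the first element of $t+\langle B_L\rangle$. Write $t=c(t)+\langle m(t)\rangle$ with $m(t)\in B_L$. Let $\psi(t)$ be the vector that agrees with $m(t)$ in its first $k-1$ coordinates and has coordinate sum $q(t)$. By (A.1), $\psi(t)\in\Lambda_{K(t)}$.

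Define the melodies as follows. A note of agent $i$ whose first round is $t$ plays $x_i^{K(t)}(\psi(t))$ if $K(t)\in\mathcal K$. All other notes play arbitrarily.

Call a round $t$ *good* if it is $J$-regular, $K(t)\in\mathcal K$, and the first element of $t+\langle B_{L+J}\rangle$ lies in $t+\langle B_{L-J}\rangle$. The expected proportion of good rounds is $|B_{L-J}|/|B_{L+J}|-o(1)$.

Suppose $t$ is good and $t'=t+\langle m\rangle$ is a round, with $m\in B_J$. The set $t'+\langle B_L\rangle$ contains $t+\langle B_{L-J}\rangle$ and is contained in $t+\langle B_{L+J}\rangle$. Hence $c(t')=c(t)$ and $m(t')=m(t)+m$. With (A.3), this gives
$$\psi(t')=\psi(t)+m,\qquad K(t')=K(t).\tag{A.4}$$

Put $K=K(t)$. By (A.1) and (A.3), the rounds of agent $i$'s note through $t$ are $t+h\tau_i$ with $0\le q(t)+h<K$. For any agent $j$, the note through $t+h\tau_i$ has first round $t+h\tau_i-(q(t)+h)\tau_j$. By (A.4), it plays
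$$x_j^K\bigl(\psi(t)+he_i-(q(t)+h)e_j\bigr)=x_j^K(\psi(t)+he_i).$$
So play on agent $i$'s note through $t$ is a copy of play on the $i$-line through $\psi(t)$, and this note has no regret.

A note with positive regret thus contains no good round. Therefore $f$ is at most $M$ times the proportion of rounds that are not good, and
$$\limsup\epsilon_n\le M\bigl(1-|B_{L-J}|/|B_{L+J}|\bigr).$$
Let $L\to\infty$. ∎

*Proof of Theorem 3.2.* If condition 2 fails, Lemma A.2 gives a subsequence on which $\epsilon_n$ stays away from zero. Suppose condition 2 holds. Every subsequence has a further subsequence on which $T/\tau$ converges in $[1,\infty]$, and there $\epsilon_n\to0$ by Lemma A.1 or A.3. Hence $\epsilon_n\to0$. ∎

## B The Sliding-Window Technique

Until Section B.4 there are two agents, and notes meet according to (3.1).

### B.1 Best Responses That Read Signs

**Definition B.1 (Sign system).** A *sign system* consists of finite alphabets $A_1,A_2$ in which every letter $a$ has a *weight* $\omega(a)\in\mathbb Z^D$ and a *demand* $\chi(a)\in\{-1,0,1\}^D$. A *$K$-solution* is a pair of sequences $a_j\in A_1$, $b_l\in A_2$ in which the demand of each note equals the coordinatewise sign of the total weight of its window.

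The next lemma turns a sign system into a game. Fallback actions that control unwanted equilibria appear in [5, 10], and the spread of the alarm is an infection argument as in [17]. The bias $\alpha$ has two jobs. It makes the fallback unstable, and it turns weak best-response inequalities into strict ones.

**Lemma B.2.** *For every sign system and $\alpha\in(0,1)$, there is a two-player game with payoffs in $\mathbb Z[\alpha]$ and spectrum*
$$\{K:\alpha K\in\mathbb Z\}\cup\{K:\text{a $K$-solution exists}\}.$$
*Its actions are divided into quiet actions, which carry letters, and loud actions, so that:*

1. *Every quiet action is weakly dominated by a loud action.*
2. *If $\alpha K\in\mathbb Z$, there is a stable $K$-score using only loud actions.*
3. *Every $K$-solution is carried by a stable score of quiet actions.*
4. *If $K\ge2$ and $\alpha K\notin\mathbb Z$, every stable $K$-score is quiet and carries a $K$-solution.*

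*Proof.* A *reading* is a pair $(y,v)\in\{0,1\}\times\{-2,\dots,2\}^D$. Put $c(y,v)=y+|\{h:|v_h|=2\}|$.

Every action has a reading and a bit $z\in\{0,1\}$. A loud action consists of an arbitrary reading and a bit. A quiet action of agent $i$ consists of a letter $a\in A_i$ and a bit, and its reading is $(0,2\chi(a))$.

Suppose agent $i$ uses reading $(y,v)$ and bit $z$, and her opponent uses bit $z'$. Her payoff is
$$\begin{cases}
v\cdot\omega(a')-c(y,v)(z'-\alpha)&\text{if the opponent is quiet with letter }a',\\
0&\text{if she is quiet and the opponent is loud},\\
1+(-1)^i(z-\alpha)(z'-\alpha)&\text{if both are loud}.
\end{cases}$$
The last expression is positive. So replacing a quiet action by the loud action with the same reading and bit changes nothing against quiet actions, and gains strictly against loud ones. This proves (1).

For a window, let $Z$ be the sum of $z'-\alpha$ over its notes. If the window is quiet and has total weight $W$, then reading $(y,v)$ earns
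$$-yZ+\sum_{h=1}^D\bigl(v_hW_h-\mathbf 1_{\{|v_h|=2\}}Z\bigr).\tag{B.1}$$

Give both agents $K$-periodic bits with $\lceil\alpha K\rceil$ ones per period. Every window then has $Z=\lceil\alpha K\rceil-\alpha K\in[0,1)$.

If $\alpha K\in\mathbb Z$, then $Z=0$. Make all notes loud. Against such a window, every loud action earns $K$ and every quiet action earns $0$. This proves (2).

For (3), attach the same bits to a $K$-solution. Since $0\le Z<1$ and $W$ is integral, (B.1) is maximized by $y=0$ and $v=2\operatorname{sgn}W$. This is the reading being used.

For (4), take a stable score. Every window has $|Z|\ge\eta$, where $\eta>0$ is the distance from $\alpha K$ to $\mathbb Z$. By the strict gain noted above, no quiet note meets a loud one. For $K\ge2$ the graph (3.1) is connected, so the score is entirely loud or entirely quiet.

Suppose it is loud. A note of agent $i$ earns $K+(-1)^i(z-\alpha)Z$. It can choose the sign of $z-\alpha$, so stability makes this at least $K+\eta\min\{\alpha,1-\alpha\}$. The $2N$ notes with indices $1,\dots,N$ therefore earn at least
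$$2NK+2N\eta\min\{\alpha,1-\alpha\}$$
in total. However, the two payoffs in each meeting add up to $2$, and only $O(K^2)$ meetings join one of these notes to a note outside the set. So their total is $2NK+O(K^2)$. This is a contradiction for large $N$.

The score is thus quiet. All readings are available through loud actions, so the reading of each note maximizes (B.1). Optimality of $y=0$ gives $Z\ge0$, and hence $Z>0$. If $v_h=0$, comparison with $\pm1$ gives $W_h=0$. If $v_h=\pm2$, comparison with $0$ gives $\pm2W_h\ge Z>0$. So $\operatorname{sgn}W$ is the demand of the note, which proves (4).

It remains to check the spectrum at $K=1$. If a stable $1$-score exists, then a constant one exists. It is entirely loud or entirely quiet, and the last two paragraphs show that it carries a $1$-solution. ∎

### B.2 Recovering a Tape from Window Sums

**Definition B.3 (Strip system).** A *strip system* consists of a finite set $\Sigma$, a relation $V\subseteq\Sigma^2$, and a directed graph $H$ on $\Sigma\cup\{\vdash,\dashv\}$. No edge enters $\vdash$, no edge leaves $\dashv$, and there is no edge from $\vdash$ to $\dashv$.

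For $K\ge2$, a *$K$-strip* is a sequence $(P_r)_{r\in\mathbb Z}$ of walks $P_r=(p_{r,0},\dots,p_{r,K})$ from $\vdash$ to $\dashv$ such that
$$(p_{r,i},p_{r+1,i})\in V\qquad(r\in\mathbb Z,\ 0<i<K).$$
Its *transcript* is the sequence obtained by listing the edges of $\dots,P_0,P_1,\dots$ in order.

We may assume that $H$ has no loops. To arrange this, attach to each symbol of $\Sigma$ the parity of its position in the walk.

**Lemma B.4.** *For every strip system there is a sign system, in which each letter of agent 2 carries an edge of $H$, with the following properties. It has no $1$-solution. For $K\ge2$:*

1. *The transcript of every $K$-strip is the edge sequence of a $K$-solution.*
2. *The edge sequence of every $K$-solution, read in one of the two directions, is the transcript of a $K$-strip.*

*Proof.* We use unit vectors $e_c$ and $e_{c,p}$, for *phases* $c\in\mathbb Z/3$ and vertices $p$ of $H$, and two more unit vectors $g_1,g_2$.

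A letter of agent 2 is a phase together with an edge. Set
$$\omega(c,p\to q)=e_c+e_{c,q}-e_{c,p},\qquad \chi(c,p\to q)=g_1+g_2.$$
Agent 1 has *aligned* letters $[c]$, of weight $g_1$. She also has *straddling* letters $[c,p,q]$ for $(p,q)\in V$, of weight $g_2$. Their demands are
$$\chi([c])=e_c+e_{c,\dashv}-e_{c,\vdash},$$
$$\chi([c,p,q])=e_c+e_{c+1}+(e_{c,\dashv}-e_{c,p})+(e_{c+1,q}-e_{c+1,\vdash}).$$
Each note of agent 2 demands to meet both an aligned and a straddling letter. This is impossible for $K=1$.

Given a $K$-strip, put
$$b_{rK+i}=(r,\ p_{r,i}\to p_{r,i+1})\quad(0\le i<K),$$
$$a_{rK}=[r],\qquad a_{rK+i}=[r,p_{r,i},p_{r+1,i}]\quad(0<i<K),$$
with phases reduced modulo $3$. Agent 1's demands hold by telescoping. Each note of agent 2 meets one aligned letter and $K-1$ straddling letters. This proves (1).

For (2), fix a $K$-solution. Below, "window" means a window of a note of agent 1, that is, any $K$ consecutive notes of agent 2.

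*Step 1: Runs have between $K$ and $2K-2$ notes.* A *run* is a maximal interval of agent 2's notes with one phase. The coordinates $e_c$ show that the window of an aligned letter has one phase and the window of a straddling letter has two. Each $b_l$ lies in a window of each kind. The first kind shows that its run has at least $K$ notes. A run cannot contain $2K-1$ consecutive notes, since the middle one would lie in no window of the second kind.

*Step 2: Each end of a run spells a complete walk.* Consider an end of a run of phase $c$. Call it *opening* if the adjacent run has phase $c-1$, and *closing* if that run has phase $c+1$. Let $\beta_1,\beta_2,\dots$ be the edges of the run, counted from this end. Put $\partial(p\to q)=e_{c,q}-e_{c,p}$ and $X_i=\sum_{h\le i}\partial\beta_h$.

Suppose the end is opening. For $0<i<K$, consider the window formed by $\beta_1,\dots,\beta_i$ and the nearest $K-i$ notes of the adjacent run. Its phases are $c-1$ and $c$, so its letter has the form $[c-1,p,q_i]$. The window $\beta_1,\dots,\beta_K$ has letter $[c]$, and we put $q_K={\dashv}$. The coordinates of $X_i$ sum to zero, so the demands give
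$$X_i=\lambda_i(e_{c,q_i}-e_{c,\vdash})\qquad(1\le i\le K)$$
with positive integers $\lambda_i$.

No edge enters $\vdash$, so $\lambda_i$ counts the edges leaving $\vdash$ among $\beta_1,\dots,\beta_i$. In particular, $\lambda_i$ is nondecreasing. The coordinate $(c,\dashv)$ is $0$ in $X_{K-1}$ and $\lambda_K$ in $X_K$. One edge changes it by at most $1$. Thus $\lambda_K=1$, and so every $\lambda_i$ is $1$.

With $q_0={\vdash}$, we obtain $\partial\beta_i=e_{c,q_i}-e_{c,q_{i-1}}$. Since $H$ has no loops, $\beta_i$ is the edge $q_{i-1}\to q_i$. Hence $\beta_1,\dots,\beta_K$ is a walk from $\vdash$ to $\dashv$.

At a closing end, the demands give $X_i=\lambda_i(e_{c,\dashv}-e_{c,p_i})$ with $p_K={\vdash}$. The same argument, with $\vdash$ and $\dashv$ interchanged, shows that $\beta_K,\dots,\beta_1$ is a walk from $\vdash$ to $\dashv$.

*Step 3: Runs have exactly $K$ notes.* Call an edge *terminal* if it touches $\vdash$ or $\dashv$. Number the notes of a run $1,\dots,K+s$, where $0\le s\le K-2$. By Step 2 at the left end, the terminal edges among positions $1,\dots,K$ are at positions $1$ and $K$. By Step 2 at the right end, position $s+1$ is terminal. Since $s+1<K$, we get $s=0$.

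*Step 4: The runs form a strip.* Each run is now a single walk. Its outermost edge leaves $\vdash$ at an opening end and enters $\dashv$ at a closing end. Hence it has one end of each kind. The phases of successive runs therefore increase by one in a fixed direction, and all walks point in that direction.

List the walks as $(P_r)$ in this order. For $0<i<K$, take the window formed by the last $K-i$ edges of $P_r$ and the first $i$ edges of $P_{r+1}$. By telescoping, its letter is $[c,p_{r,i},p_{r+1,i}]$, where $c$ is the phase of $P_r$. Thus $(p_{r,i},p_{r+1,i})\in V$. ∎

### B.3 Linear-Space Machines and the Main Theorem

The next lemma is a standard encoding. The use of a counter to force complete computations follows [12].

**Lemma B.5.** *For every context-sensitive $E\subseteq\{2,3,\dots\}$, there is a strip system that has a $K$-strip exactly when $K\in E$.*

*Proof.* By tape compression, there is a nondeterministic one-tape machine with the following property. Started on $w=K-1$ blank cells, with the first and last cells marked, it stays on those cells and can accept exactly when $K\in E$. Write its configurations as words in $\Gamma^w$, for a fixed alphabet $\Gamma$.

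A *row* is a pair $(C,N)$, where $C$ is a configuration and $0\le N<|\Gamma|^w$. We write $N$ with $w$ digits on a second track. Allow $(C',N')$ to follow $(C,N)$ in two cases:

- the machine can step from $C$ to $C'$, and $N'=N+1$;
- $C$ is accepting and $C'$ is initial.

The counter is bounded, so the second case occurs infinitely often in a bi-infinite chain of rows. Between two consecutive occurrences lies an accepting computation. Conversely, a shortest accepting computation has at most $|\Gamma|^w$ configurations, so it can be numbered and repeated forever. A bi-infinite chain thus exists exactly when $K\in E$.

A finite automaton, independent of $w$, can check that one row follows another by reading them in parallel as a word of letter pairs. Let $\Sigma$ be its set of transitions. In $H$, join $\vdash$ to the transitions that leave the initial state. Join each transition to those that start where it ends. Join the transitions that end in a final state to $\dashv$.

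Put $(\theta,\theta')\in V$ if the second letter read by $\theta$ is the first letter read by $\theta'$. A walk of $K$ edges from $\vdash$ to $\dashv$ is an accepting run on a pair of rows of length $w$. The relation $V$ says that the second row of one pair is the first row of the next. So a $K$-strip exists exactly when a bi-infinite chain does. ∎

**Lemma B.6.** *A two-player game with a stable $K$-score has a periodic one. If its payoffs are algebraic, its spectrum is context-sensitive.*

*Proof.* Form a directed graph whose vertices are the blocks $(a_j,b_j)_{|j|<K}$ in which $a_0$ and $b_0$ are best responses to their windows. Join one block to another if deleting the first column of the former and the last column of the latter gives the same result. Stable scores correspond to bi-infinite walks. They exist exactly when the graph has a cycle, and a cycle gives a periodic score.

A nondeterministic machine can guess a vertex and walk until it returns there, storing $O(K)$ bits. To check a best response, it needs the sign of an integer combination of the payoffs with coefficients of size $O(K)$. The payoffs lie in a fixed number field. Clearing denominators and taking the norm shows that such a combination is either zero or at least $cK^{-C}$ in absolute value, for positive constants $c,C$ depending only on the game. So $O(\log K)$ digits of precision suffice, and the check fits in space $O(K)$. ∎

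*Proof of Theorem 3.3.* Condition 1 implies condition 2 by Lemma B.6 and the remark after Definition 3.1. A constant game has spectrum $\mathbb N$.

Let $E\subseteq\{2,3,\dots\}$ be context-sensitive. For any $\alpha\in(0,1)$, Lemmas B.5, B.4 and B.2 give a game with payoffs in $\mathbb Z[\alpha]$ and spectrum
$$E\cup\{K:\alpha K\in\mathbb Z\}.$$
With $\alpha=\sqrt2-1$, this is $E$. If $d\mathbb N\subseteq E$, then $d\ge2$, and $\alpha=1/d$ gives a rational game with spectrum $E$.

Conversely, a rational bimatrix game has a mixed equilibrium with rational probabilities [14]. Let $d$ be a common denominator and let $K\in d\mathbb N$. Give each agent a $K$-periodic sequence with her equilibrium frequencies. Every window has exactly those frequencies, so the score is stable. ∎

*Proof of Corollary 3.4.* Trial division recognizes the primes in space $O(K)$, which gives (1). Nondeterministic linear space is closed under complement [11, 18], which gives (2).

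For (3), take a Turing machine. Let $E$ consist of the even numbers and the odd $K\ge3$ such that the machine has not halted within $K$ steps on empty input. This set is context-sensitive, and it is cofinite exactly when the machine never halts. All the constructions above are effective. With $\alpha=1/2$, they compute a rational game with spectrum $E$.

For (4), padding gives an EXPSPACE-complete language $L\subseteq\{0,1\}^*$ that is decidable in space $O(2^{|w|})$. Let $E$ consist of the even numbers and the numbers with binary expansion $1w1$ for $w\in L$. This set is context-sensitive and contains $2\mathbb N$, so it is the spectrum of a rational game. Its binary membership problem is EXPSPACE-complete. ∎

*Proof of Proposition 3.5.* Start with a game of spectrum $E$. For each $K\in E$, take a stable $K$-score $(a_j,b_j)$ with a period $p_K>K$. For each $j\in\mathbb Z/p_K$, add a new copy $\hat a_{K,j}$ of the action $a_j$ and a new copy $\hat b_{K,j}$ of $b_j$. Duplicating actions does not change the spectrum.

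Add a bonus $\eta>0$ to both payoffs at $(\hat a_{K,j},\hat b_{K,l})$ whenever $l-j$ is congruent to one of $0,\dots,K-1$ modulo $p_K$. In the score formed by the copies, every note collects the bonus $K$ times. Since $p_K>K$, any other action would collect it at most $K-1$ times against the same window. All best responses in this score are therefore strict, and it remains stable under small perturbations.

There are finitely many possible windows of length at most $N$. A sufficiently small change of payoffs creates no new best response to any of them, and so adds no $K\le N$ to the spectrum. Choose $\eta$ this small. A small neighborhood of the resulting game has the required property. ∎

### B.4 Three Agents

A *labeled tile set* is a nonempty finite set of square tiles, each with four side colors and a label in $\{0,1\}$. In a *tiling* of $\mathbb Z^2$, adjacent sides have equal colors. A tiling is *$K$-marked* if, in every row, the tiles labeled $1$ occupy exactly one residue class modulo $K$.

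We use two published results.

- **Berger [3].** It is undecidable whether a given tile set has a tiling.
- **Durand, Romashchenko and Shen [7, Theorem 1]; Aubrun and Sablik [1].** For every recursively enumerable set of binary words, there is a labeled tile set with two properties. In every tiling, the labels are constant along columns. The label sequences of rows of tilings are exactly the bi-infinite sequences that contain none of the given words.

In the next construction, agent 2 writes a tiling. Agent 1 checks its rows and agent 3 checks its columns.

**Lemma B.7.** *For every labeled tile set and $\alpha\in(0,1)$, there is a three-player game with payoffs in $\mathbb Z[\alpha]$ and spectrum*
$$\{K:\alpha K\in\mathbb Z\}\cup\{K\ge2:\text{a $K$-marked tiling exists}\}.$$
*For rational $\alpha$, the construction is effective.*

*Proof.* First give the tiles coordinates $(\xi,\zeta)\in(\mathbb Z/3)^2$. Refine the colors so that a step east adds $(1,0)$ and a step north adds $(0,1)$. This does not affect the existence of $K$-marked tilings. Let $C$ be the resulting set of colors.

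*A strip system for matching colors.* Take $\Sigma=C^3$. The graph $H$ has the following edges, each of which *displays* a pair of colors.

| Edge | Displayed pair |
|---|---|
| $\vdash\ \to(p,x,q)$ | $(p,x)$ |
| $(p,x,q)\to(p,x',q)$ | $(x,x')$ |
| $(p,x,q)\to\ \dashv$ | $(x,q)$ |

Let $V$ relate $(p,x,q)$ to $(p',x',q')$ when $q=p'$, and remove loops as before. Thus a symbol records the first, current and last colors of its walk.

For $K\ge2$, the transcript of a $K$-strip displays a chain of pairs $(x_l,x_{l+1})_{l\in\mathbb Z}$. Conversely, every such chain is displayed by a $K$-strip, and its walks can be made to start at any prescribed residue class modulo $K$. Let $\mathcal G_0$ be the two-player game obtained from this system by Lemmas B.4 and B.2.

*The game.* Agents 1 and 3 each have the actions of the first player of $\mathcal G_0$. An action of agent 2 is a triple $(b,b',\theta)$, where $b,b'$ are actions of the second player of $\mathcal G_0$ and $\theta$ is a tile. When $b$ and $b'$ are both quiet, we require that:

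- $b$ displays the west and east colors of $\theta$;
- $b'$ displays the south and north colors of $\theta$;
- $\theta$ has label $1$ exactly when the edge of $b$ leaves $\vdash$.

All other triples are allowed. Agent 1 plays $\mathcal G_0$ against $b$, and agent 3 plays $\mathcal G_0$ against $b'$. Agent 2 receives the sum of her payoffs in the two copies.

By Lemma B.2(1), agent 2's best payoff in each copy is attained by a loud action. All pairs of loud actions are allowed. Hence $(b,b',\theta)$ is a best response exactly when $b$ and $b'$ are best responses in their own copies.

*Rows and columns.* The lines of agent 2 are indexed by $(m_1,m_3)\in\mathbb Z^2$. A slice of $\Lambda_K$ with $m_3$ fixed is a translate of the two-agent slab. It contains one row of this array, and each line of agent 1 lies in exactly one such slice. Likewise, the slices with $m_1$ fixed contain the columns and the lines of agent 3. A $K$-score is therefore stable exactly when each row and each column, together with the opposing actions in its slice, is a stable $K$-score of $\mathcal G_0$.

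If $\alpha K\in\mathbb Z$, use a loud stable score in every slice, with arbitrary tiles. If $K=1$, there is no stable score because $\mathcal G_0$ has none. Now let $K\ge2$ and $\alpha K\notin\mathbb Z$.

Given a $K$-marked tiling, display each row by a $K$-strip whose walks start at the tiles labeled $1$. Display each column by a $K$-strip as well. Lemmas B.4(1) and B.2(3) give stable scores in all slices, and the resulting triples are allowed.

Conversely, take a stable score. By Lemmas B.2(4) and B.4(2), it is quiet, and the tiles of each row and each column match when read in one of the two directions. In either direction, adjacent tiles in a column have the same $\xi$. So $\xi$ depends only on $m_1$. Each row matches in the direction in which $\xi$ increases by one modulo $3$, and this direction is therefore the same for all rows.

The same argument with $\zeta$ applies to the columns. After reflecting the axes if necessary, the array of tiles is a tiling. Its labels $1$ are at the starts of the walks in each row, so it is $K$-marked. ∎

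*Proof of Theorem 4.1.* By compactness, $K\notin\operatorname{Spec}(\mathcal G)$ exactly when some finite set of lines cannot be made stable simultaneously. For algebraic payoffs, this can be decided for each finite set. So the complement of the spectrum is recursively enumerable. With the remark after Definition 3.1, this shows that condition 1 implies condition 2.

Conversely, a constant game gives $\mathbb N$. Let $E\subseteq\{2,3,\dots\}$ be co-recursively enumerable. Apply the theorem of [1, 7] to the words $10^{j-1}1$ with $j\in\mathbb N\setminus E$. A sequence whose ones form a residue class modulo $K$ avoids these words exactly when $K\in E$. So a $K$-marked tiling exists exactly when $K\in E$. Lemma B.7 with $\alpha=\sqrt2-1$ gives a three-player game with spectrum $E$.

For $k>3$, add agents with one action each. Fixing $m_4,\dots,m_k$ divides $\Lambda_K$ into translates of the three-agent slab, and every line of the first three agents lies in one of them. The spectrum is therefore unchanged. ∎

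*Proof of Theorem 4.2.* Given a tile set, take two copies of each tile, one with each label. A $K$-marked tiling exists exactly when the original set has a tiling. Apply Lemma B.7 with $\alpha=1/(K+1)$. Since $\alpha K\notin\mathbb Z$, the resulting rational game has $K$ in its spectrum exactly when the original set has a tiling. This is undecidable by [3]. ∎
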